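# Approximate Max Picking in Generalized Markov Decision Processes: Search Versus Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov decision process has too many actions to enumerate, the maximum in the Bellman equations must be approximated. Szepesvári and Littman showed that maximizing over a blindly drawn sample of actions leaves the equations uniquely solvable. We ask how much better an adaptive search can do while keeping this property. For every such search that evaluates $k$ actions, we prove that there is one fixed distribution over actions such that, on every Q function, the expected output of the search is at most the average value of the best $1/(5k^2)$ fraction of that distribution. The search therefore cannot exploit structure such as additivity or concavity. The quadratic order is attained by a sampling rule with weights of both signs. For outputs of magnitude $W$, the optimal order is $k\min\{k,1+\log W\}$ at any fixed accuracy. If the search returns a value it has seen, then $2k$ blind samples incur at most twice its loss. If it returns the best value it has seen, then it is itself blind. The proofs rest on a two-state construction, linear-programming duality, and inequalities for polynomials.

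## 1 INTRODUCTION

An agent in a finite Markov decision process (MDP) $\langle X,A,P,R\rangle$ with discount factor $0<\gamma<1$ rates its actions by one-step lookahead on a value function $V$,

$$Q_V(x,a)=R(x,a)+\gamma\sum_y P(x,a,y)V(y).$$

The Bellman equations require that $V(x)=\max_aQ_V(x,a)$. In the generalized MDPs of Szepesvári and Littman [17], the maximum may be replaced by another summary operator $\bigotimes:\mathbb R^A\to\mathbb R$, which gives

$$V(x)=\bigotimes Q_V(x,\cdot),\qquad x\in X. \tag{1}$$

One reason for making this replacement is that $A$ may be enormous. Section 4.7 of their paper studies the *sampled max*, which takes the best value in a random subset of $A$. The resulting learning rule converges, and the quality of its limit depends on how good the sampled actions are.

The sampled max makes no use of the values it has already seen when it decides where to look next. An optimizer would climb, bisect, or refit its sampling distribution, and practical systems do so [8]. Can such a search improve substantially on the sampled max while Equation (1) continues to define a single value function? We show that the improvement is at most quadratic in the number of evaluations, on every Q function at once, and that this much can be attained.

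The rest of this section sets up the question. Section 2 characterizes unique solvability and treats searches that return the value of an action. Section 3 contains the main theorem and a matching construction, and Section 4 gives applications. One lemma is proved in the appendices.

### 1.1 SAMPLED MAX

We write $q:A\to\mathbb R$ for the action values at one state, $\|\cdot\|$ for the max norm, and $\Pi(A)$ for the set of distributions over $A$. Logarithms are natural.

A *sampled max* is an operator $q\mapsto E\max_{a\in B}q(a)$, where $B$ is a non-empty random set whose law does not depend on $q$. When $B$ consists of $N$ independent draws from $\sigma\in\Pi(A)$, we write $\operatorname{smax}_{\sigma,N}q$.

It is convenient to state bounds in terms of a close relative. For $K\ge1$, let

$$\operatorname{top}_{\sigma,K}q=\max\Big\{\sum_a\pi(a)q(a)\ :\ \pi\in\Pi(A),\ \pi\le K\sigma\Big\}.$$

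This is the average of $q$ over the best $1/K$ fraction of $\sigma$. It is non-decreasing in $K$, and it commutes with positive scaling and with adding constants. The maximum is attained by filling $\pi$ in decreasing order of $q$. Hence, for $q\ge0$ and $p_c=\sigma\{a:q(a)>c\}$,

$$\operatorname{top}_{\sigma,K}q=\int_0^\infty\min\{1,Kp_c\}\,dc,\qquad \operatorname{smax}_{\sigma,N}q=\int_0^\infty\big(1-(1-p_c)^N\big)\,dc. \tag{2}$$

Convexity of the exponential gives $(1-p)^N\le e^{-Np}\le(1-Kp)^++e^{-N/K}$. Therefore

$$\operatorname{top}_{\sigma,K}q\le\operatorname{smax}_{\sigma,N}q+e^{-N/K}\qquad\text{for } q\in[0,1]^A. \tag{3}$$

Thus an operator bounded by $\operatorname{top}_{\sigma,K}$ is worth no more than about $K$ blind samples.

### 1.2 SEARCHES

A *search with budget $k$* draws a random seed and then evaluates $q$ at no more than $k$ actions. Each action may depend on the seed and on all values seen so far. The search finally outputs a real number $Y(q)$, determined by the seed and those values. Its operator is

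$$\bigotimes q=E\,Y(q).$$

We assume that $E|Y(q)|<\infty$ and that $\bigotimes c=c$ for every constant function $c$. The search is used in the update rule

$$V_{t+1}(x_t)=(1-\alpha_t(x_t))V_t(x_t)+\alpha_t(x_t)\,Y\big(Q_{V_t}(x_t,\cdot)\big), \tag{4}$$

with a fresh seed at every step. As in [17], it keeps no memory between updates.

Because rule (4) averages its targets, the output need not be the value of an action, or even lie in the range of $q$. We measure its size by the *magnitude*

$$W=\sup_{q\in[0,1]^A}E|Y(q)|\in[1,\infty].$$

The *expansion index* $L\in[1,\infty]$ is the Lipschitz constant of $\bigotimes$ in the max norm, and $\bigotimes$ is a *non-expansion* if $L=1$. The *loss* of an operator at $q$ is $\max_aq(a)-\bigotimes q$.

We call a search *safe at $\gamma$* if Equation (1) has exactly one solution in every finite MDP with action set $A$ and discount factor $\gamma$. We call it *safe* if it is safe at every $\gamma<1$. Table 1 summarizes our results on safe searches. None of the bounds depends on $|A|$.

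| output of the search | comparison with blind sampling | result |
|---|---|---|
| the best value seen | $\bigotimes$ is a sampled max | Theorem 2 |
| any value seen | a sampled max with $2k$ actions has at most twice the loss | Theorem 3 |
| any number, with magnitude $W$ | $\bigotimes\le\operatorname{top}_{\sigma,K}+h$ on $[0,1]^A$, where $K=22k\log(3W/h)$ | Theorem 4 |
| any number | $\bigotimes\le\operatorname{top}_{\sigma,5k^2}$ | Theorem 5 |

Table 1: Limits on a safe search with budget $k$. Theorem 6 shows that the last two rows have the optimal order in $k$ and $W$.

## 2 SAFE SEARCHES

Non-expansion appears in [17] as a sufficient condition. We first show that it is also necessary, so that the limits proved later cannot be removed by a different convergence analysis.

### 2.1 SAFETY AND NON-EXPANSION

**Lemma 1** *Suppose that $\delta=\bigotimes q'-\bigotimes q>0$ and $\|q'-q\|\le\gamma\delta$. Then there is a two-state MDP in which Equation (1) has two solutions at distance $\delta$. For both solutions, the action values at each state are either $q$ or $q'$.*

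Proof: In either state, let action $a$ keep the state unchanged with probability

$$p_a=\frac12+\frac{q'(a)-q(a)}{2\gamma\delta}\in[0,1],$$

and switch it otherwise. Put $V=(\bigotimes q,\bigotimes q')$ and $V'=(\bigotimes q',\bigotimes q)$. Choose the rewards so that $Q_V(1,\cdot)=q$ and $Q_V(2,\cdot)=q'$. Then $V$ is a solution.

Since $V'-V=(\delta,-\delta)$, passing from $V$ to $V'$ adds $\gamma\delta(2p_a-1)=q'(a)-q(a)$ to the value of $a$ in state 1, and subtracts the same amount in state 2. Hence $Q_{V'}(1,\cdot)=q'$ and $Q_{V'}(2,\cdot)=q$, so $V'$ is a solution too. Q.E.D.

**Theorem 1** *A search is safe at $\gamma$ if $\gamma L<1$, and it is not safe at $\gamma$ if $\gamma L>1$. In particular, it is safe if and only if its operator is a non-expansion.*

Proof: If $\gamma L<1$, the right-hand side of Equation (1) is a contraction in $V$. If $\gamma L>1$, some pair $q,q'$ satisfies the hypothesis of Lemma 1. Q.E.D.

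Safety also yields convergence. Tsitsiklis [18, Theorem 3] proved that asynchronous stochastic approximation of a max-norm contraction converges to its fixed point with probability one under two conditions:

- The noise has conditional mean zero and conditional variance at most $C(1+\max_{s\le t}\|V_s\|^2)$.
- The learning rates lie in $[0,1]$ and are chosen before the noise is drawn. Those used at each state have infinite sum, and their squares have sum at most $C$.

With such learning rates, rule (4) converges for every safe search satisfying $E\,Y(q)^2\le C(1+\|q\|^2)$.

### 2.2 SEARCHES THAT RETURN THE BEST VALUE SEEN

A sampled max is an average of non-expansions, so it is safe. Among searches that report the best value they have found, there is no other example.

**Theorem 2** *Suppose that a search returns the largest value it has evaluated, and that it is safe at some $\gamma\in(0,1)$. Then the law of the set of evaluated actions does not depend on $q$.*

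Proof: By Theorem 1, $L<\infty$. Fix $S\subseteq A$, and let $p_S(q)$ be the probability that the search evaluates an action in $S$. Until it first does so, it sees only values outside $S$. Thus $p_S(q)$ does not depend on the values of $q$ in $S$.

Let $q^M$ equal $M$ on $S$ and $q$ elsewhere. For $M\ge\|q\|$,

$$\Big|\bigotimes q^M-Mp_S(q)\Big|\le\|q\|,\qquad \bigotimes 0^M=Mp_S(0),\qquad \|q^M-0^M\|\le\|q\|.$$

It follows that $M|p_S(q)-p_S(0)|\le(L+1)\|q\|$. Letting $M\to\infty$ gives $p_S(q)=p_S(0)$. These probabilities determine the law of the evaluated set by inclusion-exclusion. Q.E.D.

### 2.3 SEARCHES THAT RETURN ANY VALUE SEEN

A search might try to remain safe by sometimes declining a good action that it has found. This gains little.

**Theorem 3** *Suppose that a safe search with budget $k$ always returns one of the values it has evaluated. Then, for each integer $m\ge2$, there is a sampled max over at most $mk$ actions whose loss at every $q$ is at most $m/(m-1)$ times the loss of the search.*

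Proof: Let $B_n$ be the set evaluated when the search is run on the constant function $-n$. Since $A$ is finite, the laws of $B_n$ converge along a subsequence to the law of a random set $B$ with $|B|\le k$.

Fix $q$, let $M=\max_aq(a)$, and let $\ell=M-\bigotimes q$. For $t>0$, put

$$S=\{a:q(a)>M-t\},\qquad s=M-t+n,\qquad g=\max\{q,M-t\}-s.$$

For large $n$ we have $0\le q-g\le s$, so non-expansion gives

$$\bigotimes g\ge\bigotimes q-s=-n+t-\ell.$$

Now $g=-n$ outside $S$, and $g\le-n+t$ everywhere. If $B_n$ misses $S$, then the run on $g$ with the same seed coincides with the run on $-n$, and it returns $-n$. Therefore

$$\bigotimes g\le-n+t-t\Pr(B_n\cap S=\emptyset).$$

Combining the two inequalities and passing to the limit gives $\Pr(B\cap S=\emptyset)\le\ell/t$. The maximum over $m$ independent copies of $B$ consequently has loss at most

$$\int_0^\infty\min\{1,\ell/t\}^m\,dt=\frac{m}{m-1}\,\ell.$$

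Q.E.D.

## 3 GENERAL SEARCHES

The last proof used the fact that an output never exceeds $\max_aq(a)$. Safe searches need not obey this restriction. For example, draw three actions from $\sigma$ and return

$$\tfrac43\,(\text{best value})-\tfrac23\,(\text{middle value})+\tfrac13\,(\text{worst value}).$$

For $q\ge0$ the expected output is $\int_0^\infty f(p_c)\,dc$, where $f(p)=4p-6p^2+3p^3$. Since $f'(p)=(2-3p)^2\ge0$, the operator is monotone. It also commutes with adding constants. These two properties imply non-expansion, because $q\le q'+\|q-q'\|$. A rare good action receives about four times its sampling probability under this rule, whereas the best of three gives it only three times.

This section determines how far such rules, combined with arbitrary adaptivity, can go.

### 3.1 THE DOMINATION THEOREM

The main theorem needs control of $\bigotimes$ at only one scale $h$. It therefore also applies to discontinuous operators.

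**Theorem 4** *Consider a search with budget $k$ and magnitude $W$. Let $0<h\le1$ and $\Lambda\ge1$, and suppose that*

$$\Big|\bigotimes g-\bigotimes g'\Big|\le\Lambda h\qquad\text{whenever } g,g'\in[0,1]^A \text{ and } 0\le g-g'\le h. \tag{5}$$

*Let $K=\min\{5k^2,\ 22k\log(3W/h)\}$. Then there is a $\sigma\in\Pi(A)$ such that*

$$\bigotimes q\le\Lambda\big(\operatorname{top}_{\sigma,K}q+h\big)\qquad\text{for all } q\in[0,1]^A. \tag{6}$$

The idea is to lower $q$ to zero in small steps, truncating at zero along the way. At each stage the function is flat outside some set $S$, and the flat part gives no indication of where $S$ lies. The search can therefore respond strongly to only a limited collection of such sets.

Call a pair $(g,g')$ as in Condition (5) a *step*. It is a step *on $S$* if both functions vanish outside $S$. Its *slope* is

$$\frac{\bigotimes g-\bigotimes g'}{\Lambda h}\in[-1,1].$$

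**Lemma 2** *Under the hypotheses of Theorem 4, the following holds for every sufficiently large integer $D$. Let $(g_i,g_i')$ be a step on $S_i$ for $i=1,\dots,n$, and suppose that each action belongs to $S_i$ for at most $D$ indices $i$. Then the $n$ slopes sum to at most $KD$.*

Proof: Appendix A proves the bound $5k^2D$, and Appendix B proves the bound $22kD\log(3W/h)$. Q.E.D.

Proof of Theorem 4: Let $v(S)\in[0,1]$ be the supremum of the slopes of steps on $S$, and note that $v(\emptyset)=0$. Consider the linear program

$$\text{minimize }\sum_as(a)\quad\text{subject to}\quad s\ge0,\quad \sum_{a\in S}s(a)\ge v(S)\ \text{ for all }S\ne\emptyset.$$

Its dual is

$$\text{maximize }\sum_{S\ne\emptyset}\lambda_Sv(S)\quad\text{subject to}\quad \lambda\ge0,\quad\sum_{S\ni a}\lambda_S\le1\ \text{ for all }a.$$

The dual feasible region is a rational polytope. Hence some optimum has the form $\lambda_S=n_S/D$ with integers $n_S$, and we may take $D$ as large as we wish. List each set $S$ exactly $n_S$ times, and choose on it a step whose slope is arbitrarily close to $v(S)$. Lemma 2 gives $\sum_Sn_Sv(S)\le KD$.

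By duality, the first program has a feasible point $s$ of total mass at most $K$. Increase $s$ to have mass exactly $K$, and put $\sigma=s/K$. Then

$$v(S)\le\min\{1,K\sigma(S)\}\qquad\text{for all }S.$$

Given $q\in[0,1]^A$, put $q_j=(q-jh)^+$ for $j=0,1,\dots$. Then $q_0=q$, the sequence is eventually zero, and $(q_j,q_{j+1})$ is a step on $\{a:q(a)>jh\}$. Since $\bigotimes0=0$ and $p_c$ is non-increasing in $c$,

$$\bigotimes q=\sum_{j\ge0}\Big(\bigotimes q_j-\bigotimes q_{j+1}\Big)\le\Lambda h\sum_{j\ge0}\min\{1,Kp_{jh}\}\le\Lambda\Big(h+\int_0^\infty\min\{1,Kp_c\}\,dc\Big).$$

By Equation (2), this is Inequality (6). Q.E.D.

For safe searches, both the error term and the restriction on the range of $q$ disappear.

**Theorem 5** *For every safe search with budget $k$, there is a $\sigma\in\Pi(A)$ such that*

$$\bigotimes q\le\operatorname{top}_{\sigma,5k^2}q\qquad\text{for all }q\in\mathbb R^A.$$

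Proof: By Theorem 1, the rescaled search $q\mapsto(Y(2nq-n)+n)/(2n)$ has a non-expansive operator. Apply Theorem 4 to it with $\Lambda=1$ and $h=n^{-2}$, and undo the scaling. This gives a $\sigma_n$ such that

$$\bigotimes q\le\operatorname{top}_{\sigma_n,5k^2}q+2/n\qquad\text{for all }q\in[-n,n]^A.$$

Let $\sigma$ be a limit point of the $\sigma_n$. Equation (2), applied after adding a constant to $q$, shows that $\operatorname{top}_{\sigma,K}q$ is continuous in $\sigma$. The claim follows by passing to the limit. Q.E.D.

### 3.2 SIGNED SAMPLED MAX

We now extend the three-sample rule to show that these bounds have the right order. The construction is not even adaptive.

**Theorem 6** *For every $\sigma\in\Pi(A)$ and all integers $r,b\ge1$, there is a safe search with budget $(2r-1)b$ and with $|Y(q)|\le36^r\|q\|$, such that*

$$\bigotimes q\ge\operatorname{top}_{\sigma,K}q-\frac{7K}{r^2b}\qquad\text{for all }K\ge1\text{ and }q\in[0,1]^A.$$

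Proof: Let $C_r$ be the Chebyshev polynomial, defined by $C_r(\cos\theta)=\cos r\theta$. Put

$$J(p)=\Big(\frac{1-C_r(1-2p)}{2p}\Big)^2,\qquad Z=\int_0^1J(t)\,dt,\qquad f(p)=\frac1Z\int_0^pJ(t)\,dt=\sum_{i=1}^{2r-1}c_ip^i.$$

The polynomial $J$ is Jackson's kernel: $J(\sin^2\theta)=(\sin r\theta/\sin\theta)^4$. The function $f$ is non-decreasing, and $\sum_ic_i=f(1)=1$.

The search draws $2r-1$ independent groups, each of $b$ independent actions from $\sigma$. With $M_i$ the best value in group $i$, it returns

$$Y(q)=\sum_{i=1}^{2r-1}c_i\min\{M_1,\dots,M_i\}.$$

Write $\bar p=1-(1-p)^b$. The $i$th minimum exceeds $c$ with probability $(\bar p_c)^i$, so for $q\ge0$,

$$\bigotimes q=\int_0^\infty f(\bar p_c)\,dc.$$

The operator commutes with adding constants, and by this formula it is monotone. The search is therefore safe.

For $0\le\theta\le\pi/(2r)$ we have $\sin r\theta\ge(2r/\pi)\sin\theta$. Since $\sin^2(\pi/2r)\ge r^{-2}$, it follows that

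$$Z\ge16r^2/\pi^4\ge r^2/7.$$

The roots of $C_r(1-2p)$ are positive, so its coefficients alternate in sign and their absolute values sum to $C_r(3)$. The absolute coefficients of $(1-C_r(1-2p))/(2p)$ thus sum to $(C_r(3)-1)/2\le6^r/4$. Hence $\sum_i|c_i|\le36^r/(16Z)\le36^r$, which bounds the output.

Finally, $J(t)\le t^{-2}$ and $(1-p)^{-b}\ge1+bp$, so for $0<p\le1$,

$$1-f(\bar p)\le\frac7{r^2}\cdot\frac{1-\bar p}{\bar p}\le\frac7{r^2bp}.$$

Put $\epsilon=7K/(r^2b)$ and $t=Kp$. Then $f(\bar p)\ge(1-\epsilon/t)^+$, and we claim that this is at least $\min\{1,t\}-\epsilon$. The claim is immediate when $t\le\epsilon$ or $t\ge1$. For $\epsilon\le t\le1$ it is equivalent to $(1-t)(t-\epsilon)\ge0$. Integrating over $c\in[0,1]$ and using Equation (2) completes the proof. Q.E.D.

To compare with Theorem 4, fix a budget $k$ and a magnitude bound $W_0\ge36$, and choose

$$r=\min\{\lceil k/2\rceil,\lfloor\log_{36}W_0\rfloor\},\qquad b=\lfloor k/(2r-1)\rfloor.$$

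The search respects both limits, and $r^2b\ge k\min\{k,\log W_0\}/32$. For $r^2b\ge14$, take $|A|=\lfloor r^2b/14\rfloor$ and let $\sigma$ be uniform. Theorem 6 with $K=|A|$ gives $\bigotimes q\ge1/2$ whenever $q$ is the indicator of a single action.

On the other hand, for any $\sigma'$ and $K$, some such indicator has $\operatorname{top}_{\sigma',K}q\le K/|A|$. Inequality (6) with $\Lambda=1$ and $h\le1/4$ therefore requires $K\ge|A|/4$. For each fixed $h\le1/4$, the value of $K$ in Theorem 4 is thus optimal up to a constant factor. So is the value $5k^2$ in Theorem 5.

The two theorems also show that the full quadratic gain requires magnitude exponential in $k$. The gain concerns the limit reached with a given budget per update, and we do not claim that it reduces total running time.

## 4 APPLICATIONS

This section applies the domination theorem to value functions, to a fixed discount factor, and to a structured family of Q functions.

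### 4.1 VALUE FUNCTIONS

Restricting an agent to policies with $\pi(x,\cdot)\le K\sigma$ gives an exploration-sensitive model in the sense of [17]. One such restriction bounds what a safe search can achieve in all MDPs at once.

**Corollary 1** *For a safe search with budget $k$, let $\sigma$ be given by Theorem 5. In any MDP, let $V$ be the solution of Equation (1).*

1. *There is a stationary policy $\pi$ with $\pi(x,a)\le5k^2\sigma(a)$ whose value satisfies $V^\pi\ge V$.*
2. *Suppose that the rewards lie in $[0,1-\gamma]$, and let $U$ solve Equation (1) for the operator $\operatorname{smax}_{\sigma,N}$. Then $V\le U+e^{-N/(5k^2)}/(1-\gamma)$.*

Proof: Let $\pi(x,\cdot)$ attain $\operatorname{top}_{\sigma,5k^2}Q_V(x,\cdot)$, and let $T^\pi$ be the evaluation operator of $\pi$. Theorem 5 gives $V\le T^\pi V$, and iterating gives $V\le V^\pi$.

In the second part, $U$ and $Q_U$ take values in $[0,1]$. Inequality (3) gives $T^\pi U\le U+e^{-N/(5k^2)}$. Iterating gives $V^\pi\le U+e^{-N/(5k^2)}/(1-\gamma)$. Q.E.D.

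### 4.2 A FIXED DISCOUNT FACTOR

If $\gamma$ is known in advance, a little expansion can be tolerated. For operators that commute with adding constants, we can say exactly how much this is worth.

**Theorem 7** *For every search with budget $k$ that is safe at $\gamma$, there is a $\sigma$ such that $\bigotimes q\le\gamma^{-1}\operatorname{top}_{\sigma,5k^2}q$ on $[0,1]^A$. If $\bigotimes$ commutes with adding constants, the factor $\gamma^{-1}$ can be replaced by $(1+\gamma)/(2\gamma)$. No smaller factor is valid for this class, even if $5k^2$ is replaced by any subexponential function of $k$.*

Proof: Theorem 1 gives $L\le1/\gamma$, so Condition (5) holds for every $h$ with $\Lambda=1/\gamma$. If $\bigotimes$ commutes with adding constants, comparing $g$ with $g'+h/2$ shows that it holds with $\Lambda=(1+1/\gamma)/2$. Apply Theorem 4 and let $h\to0$, taking a limit point of the distributions as before.

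For the last claim, let $1\le\Lambda<(1+\gamma)/(2\gamma)$ and choose $\eta$ with $\Lambda<1+\eta<(1+\gamma)/(2\gamma)$. Let $A$ consist of the $2d$ pairs $(i,j)\in\{1,\dots,d\}\times\{0,1\}$ and the $2^d$ words $w\in\{0,1\}^d$. The values of the pairs will point to a word. Define

$$m=\max_{i,j}q(i,j),\qquad \mu_w=\min_i\big(q(i,w_i)-q(i,1-w_i)\big),$$

$$Y(q)=\max\Big\{m,\ \max_w\min\{q(w),\,m+\eta\mu_w\}\Big\}.$$

At most one word has $\mu_w>0$, and the others cannot affect the output. Thus $2d+1$ evaluations suffice. The operator commutes with adding constants, and $L\le1+2\eta<1/\gamma$, so the search is safe at $\gamma$.

Given $\sigma$, choose a word with $\sigma(w)\le2^{-d}$. Let $q$ equal $1$ on the pairs $(i,w_i)$, equal $1+\eta$ at $w$, and vanish elsewhere. Then

$$\bigotimes q=1+\eta,\qquad \operatorname{top}_{\sigma,K}q\le1+\eta K2^{-d}.$$

Both operators commute with positive scaling, so $q$ may be scaled into $[0,1]^A$. The inequality $\bigotimes q\le\Lambda\operatorname{top}_{\sigma,K}q$ then forces $K\ge2^d(1+\eta-\Lambda)/(\eta\Lambda)$. Q.E.D.

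### 4.3 ADDITIVE Q FUNCTIONS

Let $A=\{0,1\}^d$, and let $q_w(a)$ be the fraction of coordinates on which $a$ agrees with $w\in\{0,1\}^d$. These functions are additive, and they are also restrictions of concave quadratics. Coordinate ascent maximizes each of them with $d+1$ evaluations.

One might hope for an equally efficient search whose failures of uniqueness are too small to matter. The next result rules this out.

**Corollary 2** *Let $\gamma\ge0.9$. Suppose that a search with budget $k<e^{d/25}/3$ satisfies $\bigotimes q_w\ge0.9$ for every $w$. Then, in some two-state MDP with discount factor $\gamma$, Equation (1) has two solutions more than $1/9$ apart, and all action values of both solutions lie in $[0,1]$.*

Proof: If Condition (5) fails for $h=0.1$ and $\Lambda=10/9$, then Lemma 1 supplies the required MDP. Suppose instead that it holds. Theorem 4 then gives a $\sigma$ with $\operatorname{top}_{\sigma,K}q_w\ge0.71$ for all $w$, where $K=5k^2$.

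Let $w$ be uniformly random. By Jensen's inequality and the constraint $\pi\le K\sigma$, for every $t>0$,

$$e^{0.21t}\le K\sum_a\sigma(a)\,E_w\,e^{t(q_w(a)-1/2)}=K\cosh^d\!\Big(\frac t{2d}\Big)\le Ke^{t^2/(8d)}.$$

Taking $t=0.84d$ gives $5k^2\ge e^{0.088d}$, which contradicts the bound on $k$. Q.E.D.

## 5 CONCLUSIONS

We close with the relation of these results to earlier work and with the questions that they leave open.

### 5.1 RELATED WORK

The generalized model, the sampled max, and the sufficiency of non-expansion are taken from Szepesvári and Littman [17]. Operators of sampled-max type were later analyzed by Boutilier et al. [4] for stochastic action sets, by Ghasemipour, Schuurmans, and Gu [7] for offline learning, and by Fourati, Aggarwal, and Alouini [6] for large discrete action sets; see also Dai and Zhang [5]. Adaptive maximizers and learned proposal distributions are used in practice [8, 19]. Asadi and Littman [2] studied the failure of uniqueness for Boltzmann averaging and proposed a non-expansive substitute. These works concern particular operators. We know of no earlier bound that applies to all searches with a given budget.

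Our results differ from the no-free-lunch theorems [20], which compare algorithms on average over objective functions. Here the comparison holds for each function separately. Hiding an optimum by flattening the objective around it is familiar from lower bounds for approximately convex optimization [14, 16], which give worst-case guarantees over a particular class of functions.

The closest technical work is in query complexity. Nisan and Szegedy [11] used Markov's inequality to bound block sensitivity by the square of polynomial degree. They also used Chebyshev polynomials to approximate OR with a quadratic saving in degree, which is the saving behind Theorem 6. Kulkarni and Tal [10] extended the bound to fractional block sensitivity, and Anshu, Ben-David, and Kundu [1] extended it to partial functions. Our pair of linear programs is a weighted form of the one that defines that measure. Appendix A adapts the device of [1], composition with a polynomial for promise-OR. Computing a function in expectation was studied by Kaniewski, Lee, and de Wolf [9].

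To these tools we add the decomposition of a real-valued operator into steps, which produces a single distribution serving all functions and all scales, and the interpolation between $k$ and $k^2$ in terms of magnitude. A similar logarithmic gain from signed estimators occurs in the prediction of unseen species [12]. The three-lines theorem has been used for related estimation bounds by Polyanskiy, Suresh, and Wu [13].

### 5.2 FUTURE WORK

We have not determined the best constant in Theorem 5, or whether the dependence on $h$ in Theorem 4 is necessary. Passing from $\operatorname{top}$ to an actual sampled max costs the exponentially small term in Inequality (3). We do not know whether a sampled max over $O(k^2)$ dependent draws can always avoid it.

Our bounds do not cover procedures that remember good actions from earlier updates or learn their proposal distribution [6, 19]. Such procedures accumulate evaluations over time. It would be useful to know how quickly they can do so while retaining a unique limit in every MDP.

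### 5.3 CONCLUSION

Unique solvability of the generalized Bellman equations in every MDP forces an approximate maximizer to be a non-expansion. A non-expansion computed from $k$ evaluations is in turn bounded, on every Q function, by the average over the best $1/(5k^2)$ fraction of one fixed distribution. A signed sampled max attains this order without adapting at all.

## A THE QUADRATIC BOUND

We prove that the slopes in Lemma 2 sum to at most $5k^2D$. We use Markov's inequality [3]: if a real polynomial $\phi$ of degree at most $m$ satisfies $|\phi|\le1$ on $[0,1]$, then $|\phi'|\le2m^2$ on $[0,1]$.

Let $r=\lceil\frac\pi2\sqrt D\rceil$ and $\beta=\sin^2(\pi/2r)$, so that $\beta\le1/D$. Define

$$H(t)=\tfrac12\big(1-C_r(1-2\beta t)\big).$$

Then $H(0)=0$ and $0\le H\le1$ on $[0,D]$. Also $H(1)=1$, because $1-2\beta=\cos(\pi/r)$. Write $H(t)=tG(t)$, where $G$ is a polynomial of degree $r-1$.

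For $u\in\{0,1\}^n$, let $t_a(u)=\sum_{i:a\in S_i}u_i\le D$. Give each action $a$, independently, a random label $\iota(a)\in\{0,1,\dots,n\}$ with

$$\Pr(\iota(a)=i)=\begin{cases}1-H(t_a(u)),&\text{if }i=0,\\ u_i\,G(t_a(u)),&\text{if }i\ge1\text{ and }a\in S_i,\\ 0,&\text{otherwise.}\end{cases}$$

These numbers are non-negative and sum to one. Each is a polynomial in $u$ of degree at most $r$.

Set $g_0=g_0'=0$, and define $q_\iota(a)=g_{\iota(a)}(a)$ and $q'_\iota(a)=g'_{\iota(a)}(a)$. The conditions defining a step hold coordinate by coordinate, so $(q_\iota,q'_\iota)$ is a step. Let $F(u)\in[-1,1]$ be its expected slope. Then $F(0)=0$. At the $i$th unit vector $e_i$, every action in $S_i$ gets label $i$ and every other action gets label $0$. Hence $F(e_i)$ is the slope of $(g_i,g_i')$.

We next bound the degree of $F$. For a fixed seed, $Y(q_\iota)$ is computed by a decision tree that reads at most $k$ labels. As a function of $\iota$, it therefore lies in the linear span of the indicators of events that specify at most $k$ labels. There are finitely many labelings, so this span is finite-dimensional and also contains the average over seeds, $\bigotimes q_\iota$. The same is true of $\bigotimes q'_\iota$. By independence, each such event has probability equal to a polynomial in $u$ of degree at most $kr$. Thus $F$ agrees on $\{0,1\}^n$ with a polynomial of degree at most $kr$.

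Let $\phi(p)=E\,F(u)$, where the bits $u_i$ are independent and equal one with probability $p$. Then $\phi$ is a polynomial of degree at most $kr$, and $|\phi|\le1$ on $[0,1]$. Since $F(0)=0$, Markov's inequality gives

$$\sum_{i=1}^nF(e_i)=\phi'(0)\le2k^2r^2.$$

As $D\to\infty$ we have $2r^2/D\to\pi^2/2<5$. This proves the bound for all sufficiently large $D$. Q.E.D.

## B THE BOUND IN TERMS OF MAGNITUDE

We prove that the slopes in Lemma 2 sum to at most $22kD\log M$, where $M=3W/h\ge3$. We may assume that $W<\infty$.

We use Hadamard's three-lines theorem [15]. Let $\psi$ be entire and bounded on the strip $|\operatorname{Im}\theta|\le\tau_0$. If $|\psi|\le1$ on the real axis and $|\psi|\le C$ on the boundary of the strip, then $|\psi(\theta)|\le C^{|\operatorname{Im}\theta|/\tau_0}$ throughout the strip.

For $u\in\{0,1\}^n$, define the pointwise maxima

$$q_u=\max_{i:u_i=1}g_i,\qquad q'_u=\max_{i:u_i=1}g_i',$$

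where an empty maximum is zero. The pair $(q_u,q_u')$ is a step. Let $F(u)$ now denote its slope, and for complex $z$ put

$$\phi(z)=\sum_uz^{|u|}(1-z)^{n-|u|}F(u),$$

where $|u|$ is the number of ones in $u$. As before, $|\phi|\le1$ on $[0,1]$, $\phi(0)=0$, and $\phi'(0)$ is the sum of the slopes.

The value $q_u(a)$ depends on at most $D$ bits of $u$. For a fixed seed, $Y(q_u)$ is therefore computed by a decision tree that reads at most $kD$ bits, none of them twice. Suppose that leaf $\nu$ is reached after reading $s_\nu$ ones and $t_\nu$ zeros, and that its output is $y_\nu$. Put $\rho=|z|+|1-z|\ge1$ and $p=|z|/\rho$. Then

$$\Big|\sum_uz^{|u|}(1-z)^{n-|u|}Y(q_u)\Big|=\Big|\sum_\nu z^{s_\nu}(1-z)^{t_\nu}y_\nu\Big|\le\rho^{kD}\sum_\nu p^{s_\nu}(1-p)^{t_\nu}|y_\nu|.$$

The last sum is the mean of $|Y(q_u)|$ over independent bits of bias $p$, so its average over seeds is at most $W$. The same estimate holds for $q'_u$. Since $2W/(\Lambda h)\le M$, we obtain

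$$|\phi(z)|\le M\big(|z|+|1-z|\big)^{kD}.$$

Let $\psi(\theta)=\phi(\sin^2\theta)$. This function is entire, and $|\psi|\le1$ on the real axis. With $\tau=\operatorname{Im}\theta$, we have $|\sin\theta|^2+|\cos\theta|^2=\cosh2\tau\le e^{2\tau^2}$, and so

$$|\psi(\theta)|\le Me^{2kD\tau^2}.$$

Define $\tau_0>0$ by $\tau_0^2=(\log M)/(2kD)$. Then $|\psi|\le M^2$ for $|\tau|\le\tau_0$. By the three-lines theorem, $|\psi|\le e$ for $|\tau|\le\tau_1$, where $\tau_1=\tau_0/(2\log M)$.

The coefficient of $\theta^2$ in the Taylor series of $\psi$ is $\phi'(0)$. Cauchy's estimate on the circle $|\theta|=\tau_1$ now gives

$$\phi'(0)\le\frac e{\tau_1^2}=8e\,kD\log M\le22kD\log M.$$

Q.E.D.
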